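# CHURCH-ROSSER LANGUAGES AND λ-CONFLUENT CONTEXT REWRITING IN POLYNOMIAL TIME AND POLYLOGARITHMIC SPACE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Length-reducing λ-confluent context rewriting systems can be parsed in linear time, but the parser keeps the whole rewritten word in memory. We show that for every fixed length-reducing system and every ε > 0, acceptance by left-most rewriting is decidable simultaneously in polynomial time and O(log^{2+ε} n) space. Hence the languages of λ-confluent length-reducing systems, and all Church-Rosser languages, belong to the class SC. Up to the ε, this extends Cook's theorem on deterministic context-free languages. We also prove a converse: SC consists exactly of the languages that reduce in logarithmic space to the membership problem for λ-confluent length-reducing systems of polylogarithmic width. Our method further places the languages of deterministic k-limited automata in LOGDCFL for every fixed k. Finally, it shows that λ-confluent length-reducing systems without auxiliary symbols can be identified in the limit from informant, with consistent hypotheses, in polynomial time and polylogarithmic space.

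**Keywords:** context rewriting systems, λ-confluence, Church-Rosser languages, time-space complexity.

## 1. INTRODUCTION

A simple way to recognize a language is to shorten the input by local rewriting and to inspect what remains. The method is deterministic whenever the order of the steps does not matter. McNaughton, Narendran and Otto [16] obtained the *Church-Rosser languages* in this way, from finite, length-reducing and confluent string-rewriting systems. These languages have linear-time membership tests. They include all deterministic context-free languages and some languages that are not context-free. Related families are studied in [1].

In grammatical inference, Černo [5] works with *context rewriting systems* under the weaker condition of *λ-confluence*, which concerns only the words that reduce to the empty word. He shows that restricted classes of such systems can be identified in the limit from informant. The purpose of λ-confluence is that a single reduction sequence, the left-most one, decides membership. This raises the question of how much this determinism is worth. Do such languages share the low complexity of deterministic context-free languages, or can they be as hard as arbitrary context-free languages?

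The classical dividing line is the class SC of languages decidable in polynomial time and polylogarithmic space by one and the same algorithm. Cook [8] proved that deterministic context-free languages can be decided in polynomial time and O(log² n) space; see also [2, 10]. No such bound is known for all context-free languages, or even for NL.

For length-reducing systems, the best general upper bound known to us makes no use of confluence. Their languages are growing context-sensitive [4, 17], and therefore lie in LOGCFL by a theorem of Dahlhaus and Warmuth [9]; see also [14, 15]. This gives space O(log² n), but with running time n^{O(log n)}. Cook's argument does not apply directly. A pushdown automaton loses whatever it backs over, whereas a rewriting system can sweep back and forth over its own intermediate results.

We prove that all these deterministic models lie in SC. All systems in the following list are length-reducing.

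1. For every fixed system and every ε > 0, acceptance by left-most rewriting is decidable in polynomial time and O(log^{2+ε} n) space. With random access to the input, it is also decidable in time O(n^{1+ε}) and polylogarithmic space. The same bounds hold for λ-confluent systems and for Church-Rosser languages (Theorem 4.2 and Corollary 4.1).
2. If the system is part of the input and has width l, then polynomial time and space O(l³ log⁴ n) suffice (Theorem 4.3). Consequently, the learning scheme of [5] can be run in polylogarithmic space (Theorem 4.4).
3. Membership for systems of polylogarithmic width captures exactly SC under logarithmic-space reductions. This holds already for confluent clearing restarting automata over two letters (Theorem 5.1).

The closest earlier extension of Cook's theorem that we know of is due to Yamakami [22]. He places the languages of Hibbard's deterministic k-limited automata [12] in polynomial time and O(log^k n) space. For rewriting systems the corresponding parameter k grows with n, so we need a simulation whose space is polynomial in k. For fixed k, our simulation improves his bound to LOGDCFL, and so to O(log² n) space (Corollary 4.2).

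The proof has two parts. First, we store the rewritten word in cells, and after each rewriting step we discard the most heavily used cells nearby. Then no cell is visited more than logarithmically often. Second, we describe a long stretch of the tape by the histories of its first and last surviving cells, and recompute its interior when needed. Logarithmic cuts through length-reducing computations appear in [9, 13]. Histories of cells are a form of Hennie's crossing sequences [11], and recursive recomputation from short descriptions is the principle behind [8, 2, 10]. Our contribution is to choose the cuts deterministically during the run, and to keep the recomputation polynomial although the head moves in both directions.

Section 2 fixes the notation. Section 3 translates rewriting into machines that delete their cells. Section 4 presents the recognition algorithm and its consequences, and Section 5 proves the converse. Section 6 states what remains open.

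## 2. THEORETICAL BACKGROUND

The empty word is λ, the length of a word w is |w|, and logarithms are binary unless a base is shown.

**Definition 2.1** (Context rewriting systems [6, 5]). A *context rewriting system* (CRS) is a triple M = (Σ, Γ, Φ). Here Σ ⊆ Γ are alphabets that do not contain the sentinels ¢ and \$, and Φ is a finite set of *instructions* (x, z → t, y) with x ∈ {λ, ¢}Γ\*, y ∈ Γ\*{λ, \$} and z, t ∈ Γ\*.

Such an instruction permits the step uzv ⊢ utv if x is a suffix of ¢u and y is a prefix of v\$. The language of M is L(M) = {w ∈ Σ\* | w ⊢\* λ}. The *width* of an instruction is |xzty|, and the width |M| of M is the largest width of its instructions.

A CRS is *length-reducing* if |z| > |t| in every instruction. **All systems in this paper are length-reducing.** A *clearing restarting automaton* is a CRS with Γ = Σ and t = λ in every instruction. We abbreviate its instructions to (x, z, y).

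A step uzv ⊢ utv is *left-most* if |u| is as small as possible. Ties are broken by a fixed order of the instructions. Left-most steps lead from w to a unique irreducible word nf(w), and we put

L(M_left) = {w ∈ Σ\* | nf(w) = λ}.

**Definition 2.2.** A CRS is *confluent* if any two descendants of a word have a common descendant. It is *λ-confluent* if u ⊢\* λ and u ⊢\* v imply v ⊢\* λ.

Confluent systems are λ-confluent. For a λ-confluent M, taking v = nf(u) shows that L(M) = L(M_left) [5, Lemma 2.3].

A language L ⊆ Σ\* is a *Church-Rosser language* [16] if there are a confluent CRS with empty contexts, auxiliary words t₁, t₂ and an irreducible auxiliary letter Y such that w ∈ L if and only if t₁wt₂ ⊢\* Y. By confluence, this condition is equivalent to nf(t₁wt₂) = Y.

Space bounds exclude the read-only input and the write-only output. The class SC is closed under logarithmic-space reductions, because any bit of the reduced instance can be recomputed on demand. LOGCFL and LOGDCFL are the closures of the context-free and the deterministic context-free languages under these reductions.

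An *auxiliary pushdown automaton* has a two-way input, a work tape, and a pushdown that does not count towards its space. By Sudborough's theorem [21], LOGDCFL is the class accepted by deterministic auxiliary pushdown automata in polynomial time and O(log n) space.

## 3. DELETING MACHINES

Our intermediate model is a Turing machine that can remove cells from its tape. Rubtsov [19] uses a similar device to simulate limited automata in linear time.

**Definition 3.1** (Deleting machines). A *deleting machine* with N cells consists of finite sets Q of states and A of symbols, an initial state, initial symbols a₁, …, a_N ∈ A, and a function

δ : Q × A → Q × (A ∪ {†}) × {−1, +1}.

Initially all the cells 1, …, N are *live*, cell c holds a_c, and the head is on cell 1. Cells keep their numbers throughout the run.

A step is a *visit* to the cell under the head. Let q be the state, let a be the symbol in that cell, and let δ(q, a) = (q′, a′, e). The state becomes q′. The cell receives a′, or is *deleted* if a′ = †. The head then moves to the nearest live cell in direction e. If there is none, the machine halts with *result* q′.

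The machine is *d-bounded* if no cell is visited more than d times.

Since the initial symbols are part of the machine, it has exactly one run. We will often use two facts: the head never skips a live cell, and a cell is deleted only when it is visited.

**Example 3.1.** Apply the instruction (λ, ab → a, λ) to abⁿ. If we always delete the cell holding b, then the cell holding a is visited n times. We may instead move a into the next cell and delete the old one. Then every cell takes part in at most two rewriting steps.

The following lemma makes such a choice for an arbitrary system.

**Lemma 3.1.** *Let M = (Σ, Γ, Φ) be a CRS, w ∈ Γ\*, l = max(2, |M|) and N = |w| + 3l + 2. There is an O(l log N)-bounded deleting machine with N cells whose result tells whether |nf(w)| ≤ 1, and gives nf(w) in that case. Its states and symbols can be encoded in*

*s = O(l · (log(|Γ| + 3) + log(l log N)))*

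*bits.*

*Proof.* Each cell holds a letter and a number called its *age*. Initially all ages are 0, and the cells spell #^{2l} ¢ w \$ #^{l}, where # is a new letter. By the *index* of a live cell we mean its rank among the currently live cells.

We say that an instruction *applies at index i* if it is applicable with its factor z starting at i. This depends only on the letters with indices in [i − l, i + l]. It requires that i ≥ 2l + 2 and that i is smaller than the index of \$.

*The machine.* It alternates between scanning and rewriting. A *scan* starts with an empty buffer and moves right, keeping in its state the last 2l + 1 letters it has read. Whenever the buffer is full, the machine tests whether an instruction applies at the index i of the middle letter. If so, it selects the first such instruction (x, z → t, y). The current visit, at index i + l, then starts a *rewriting phase*.

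The *window* of this phase consists of the K = 3l + 2 cells with indices in [i − 2l − 1, i + l]. These cells exist because of the padding. The phase has three passes.

1. The head moves to the left end of the window, collecting all letters and ages in its state.
2. It returns to the right end of the window.
3. It moves to the left end again. On the way it deletes the |z| − |t| oldest cells of the window, with ties broken from the left. It writes the rewritten content of the window, in order, into the other cells, and increases their ages by one.

After processing the left end in the third pass, the head moves right and a new scan starts. The machine halts when a scan runs off the right end of the tape.

*Correctness.* We claim that whenever an index is tested, no instruction applies at a smaller index. The first index tested is l + 1, where the claim holds, and a scan tests consecutive indices.

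Suppose that a step is performed at index i. The letters with indices below i do not change, so afterwards no instruction applies at an index below i − l. The new scan starts at an index at most i − 2l, so the first index it tests is at most i − l. This proves the claim.

Hence the machine performs exactly the left-most steps. The last scan tests the index of \$, so the word between the sentinels is then nf(w). The final buffer contains the l ≥ 2 letters preceding \$, which give the required information.

*Ages.* Put γ = 1 + 1/K, and let P be the sum of γ^{age(c)} over all live cells c. Initially P = N. Consider a rewriting phase, and let μ be the largest term of P that belongs to its window. A cell with term μ is deleted. At most K − 1 cells of the window survive, and the term of each grows by at most μ/K. So a phase does not increase P.

Since γ^K ≥ 2, every age is at most K log N. Therefore a cell belongs to at most p = K log N + 1 windows, including the one in which it is deleted.

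*Visits.* A phase visits only cells of its window, each at most three times. Every other visit to a cell c belongs to a scan and moves the head to the right. After such a visit the head can return to c only by a move to the left, and hence only in a phase whose window contains c. So c has at most p + 1 visits outside phases, and at most 4p + 1 = O(l log N) visits in total.

Finally, a state consists of O(l) letters and ages and a counter bounded by O(l). This gives the bound on s. ∎

The transition function of this machine only compares the buffer with the instructions and selects the oldest cells. If M and w have encodings of total length n, it can be evaluated in time polynomial in n and in space O(s + log n). For fixed M, it can be evaluated in time polynomial in s.

## 4. RECOGNITION ALGORITHM

We first simulate an arbitrary d-bounded deleting machine in small space. We then apply the simulation to fixed systems, and finally to systems given as part of the input.

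### 4.1. Simulation of Deleting Machines

Fix a d-bounded deleting machine with N cells and an integer B ≥ 2. *Time τ* refers to the configuration after τ steps of its run.

**Definition 4.1** (Segments and chains).

1. The *record* of a live cell at time τ consists of its number, its current symbol, and the list of states in which it was visited during the first τ steps.
2. A *segment* at time τ consists of the records of two live cells a ≤ b, its *ends*. Its *cells* are the live cells in [a, b], and its *span* is b − a + 1.
3. The *remainder* of this segment at a later time is the segment, at that time, whose ends are the first and the last live cell of [a, b]. It is *void* if no such cell is left.
4. A *chain* at time τ is a left-to-right list of disjoint segments at time τ, with no live cell between consecutive segments.

A segment stores only two records, however many cells it has. Void remainders may stay in a chain as placeholders. We ignore them when we speak of neighbours.

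**Definition 4.2** (Situations). A *situation* consists of a chain at some time τ, together with the state and the head position at time τ. We require that the head is on an end of one of the segments.

Let τ′ > τ be the first time at which the head is not on a cell of the chain, or the machine has halted. The *outcome* of the situation consists of the remainders of its segments at time τ′, the state at time τ′, and the direction of the last move.

We use three procedures. The subscript k indicates that all input segments have span at most B^k.

- Pair_k computes the outcome of a situation with one or two segments.
- Walk_k computes the outcome of a situation with any number of segments.
- Split_k, for k ≥ 1, replaces a segment by a chain with the same cells. This chain has at most B + 2 segments, each of span at most B^{k−1}. The head must not be strictly between the ends of the input segment.

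All arguments will describe the actual run at some time. The procedures do not need to know that time.

```
Algorithm 1: Walk_k
Input:  A situation with chain C.
Output: Its outcome.

1  loop
2     S ← the segment of C that contains the head;
3     if the head is on the left end of S
4        then P ← S and its left neighbour in C, if it has one
5        else P ← S and its right neighbour in C, if it has one;
6     call Pair_k on P, and let e be the direction returned;
7     update the state and replace the segments of P by their remainders;
8     if C has no non-void segment beyond P in direction e
9        then return C, the state and e;
10    put the head on the nearer end of the first such segment;
```

We say that a call in line 6 *sweeps* a segment of P if the steps it simulates visit every cell that this segment had at the start of the call.

**Lemma 4.1.** *Suppose that Pair_k is correct. Then Walk_k is correct, and each of its calls of Pair_k, except possibly the last, sweeps a segment. Moreover, in calls that cover disjoint periods of the run, a segment and its successive remainders are swept at most d times in total.*

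*Proof.* After line 6 the real head has left P in direction e. There are no live cells between consecutive segments of C. So the head has either left C, or is on the cell chosen in line 10. The loop therefore follows the run, and each iteration advances it by at least one step. This proves correctness.

Suppose that the head starts on the left end of S; the other case is symmetric. If it leaves P to the right, it has visited all cells of S. If it leaves P to the left and S has a left neighbour, it has visited all cells of that neighbour. If it leaves to the left and S has no left neighbour, the call is the last one.

For the final claim, take a cell that the segment still has at the start of its last sweep. This cell was live during all earlier sweeps, so every sweep visits it. Hence there are at most d sweeps. ∎

The next procedure recovers the interior of a segment by replaying its past. The records do not say how the visits to the two ends were interleaved. The replay determines this order as it proceeds.

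```
Algorithm 2: Split_k
Input:  A segment at time τ with ends a ≤ b.
        At time τ the head is not strictly between a and b.
Output: A chain at time τ with the same cells.

1  if b ≤ a + 1 then return the cells as one-cell segments;
2  cut [a+1, b−1] into at most B intervals of length at most B^(k−1);
3  C ← the chain formed by these intervals at time 0;
4  sym[a] ← initial symbol of a;  sym[b] ← initial symbol of b;  c ← a;
5  while the record of c contains an unused state do
6     q ← the first unused state in that record;  mark it as used;
7     (q′, sym[c], e) ← δ(q, sym[c]);
8     if (c, e) = (a, +1) or (c, e) = (b, −1) then
9        if C has a cell then
10          call Walk_(k−1) on C in state q′, with the head on the
               cell of C nearest to c;
11          replace C and e by the remainders and the direction returned;
12       if e = +1 then c ← b else c ← a;
13 return the one-cell segment a, then C, then the one-cell segment b;
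```

In line 13 the records of a and b are those given in the input.

**Lemma 4.2.** *Suppose that Pair_{k−1} is correct. Then Split_k is correct, and its calls of Walk_{k−1} make at most (B + 2)d calls of Pair_{k−1} in total.*

*Proof.* Assume b > a + 1. The cells a and b are live at all times up to τ. During this period, the head can enter or leave the interior I = [a + 1, b − 1] only through them.

We prove the following invariant after j iterations:

- the states used so far are those of the first j visits to the set {a, b};
- sym[a] and sym[b] are the symbols of a and b after these visits;
- the next visit to {a, b}, if there is one, is to c;
- C describes I after the excursion into I that follows the j-th visit, if there is such an excursion, and otherwise at the time of that visit (at time 0 if j = 0).

For j = 0 the invariant holds, because the head starts on cell 1 ≤ a.

Suppose that it holds for j and that the record of c has an unused state. Then the next visit takes place within the first τ steps, and line 7 reproduces it. There are three cases.

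If the head moves away from I, it can return to {a, b} only at the same cell c, and I does not change in the meantime.

If the head moves towards I and I has no live cell, it arrives at the other end, as recorded in line 12.

Otherwise the head arrives at the nearest cell of C. Nothing in I has changed since the previous excursion, so line 10 is applied to a situation of the actual run. The excursion ends by time τ, because at time τ the head is not in I. By Lemma 4.1, lines 10–12 compute its effect on C and the end at which it arrives. This proves the invariant.

When the loop stops, the next visit to {a, b} would be to c, but c has no further visit within the first τ steps. So neither end has one, and I does not change again until time τ. Thus the returned chain is correct.

There are at most 2d calls of Walk_{k−1}, and they cover disjoint periods. All of them work on remainders of the same at most B segments. By Lemma 4.1 they make at most Bd sweeping calls of Pair_{k−1} and at most 2d others. ∎

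```
Algorithm 3: Pair_k
Input:  A situation with one or two segments.
Output: Its outcome.

1  if k = 0 then simulate the machine on the one or two cells, updating
      their records, until the head leaves them, and return the outcome;
2  apply Split_k to each segment and concatenate the resulting chains;
3  call Walk_(k−1) on this chain, with the given state and head position;
4  for each input segment, take the first and the last record among the
      non-void remainders of its pieces; if there are none, it is void;
5  return these segments, with the state and the direction from line 3;
```

**Theorem 4.1.** *Consider a d-bounded deleting machine with N cells whose states and symbols have s bits, and let B ≥ 2. Its result can be computed by a deterministic recursive algorithm with the following properties.*

1. *The depth of the recursion is at most ⌈log_B N⌉ + 1.*
2. *The total number of calls is at most 18Bd · N^{1 + log(9d)/log B}.*
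3. *Each call stores O(B(ds + log N)) bits. Apart from its recursive calls, it performs a number of elementary operations, evaluations of δ and accesses to initial symbols that is polynomial in B, d, s and log N.*

*Proof.* We show by induction on k that Pair_k is correct. For k = 0 every segment is a single cell, and line 1 simulates at most 2d steps.

Let k ≥ 1. In a situation the head is on an end of a segment, so it is not strictly inside any segment. Hence Lemma 4.2 applies in line 2. The original ends become one-cell segments, so line 3 is applied to a situation. This situation has the same cells as the original one, and the head leaves both at the same time. By Lemma 4.1, lines 3–5 return the correct outcome.

To obtain the result of the machine, put H = ⌈log_B N⌉ and call Pair_H on the single segment with ends 1 and N at time 0.

For the resource bounds, regard Split_k and Walk_{k−1} as parts of the body of Pair_k. The chain in line 3 has at most 2B + 4 segments. By Lemmas 4.1 and 4.2, Pair_k calls Pair_{k−1} at most

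2(B + 2)d + (2B + 4)d + 1 ≤ 9Bd

times. The total number of calls is therefore at most

2(9Bd)^H ≤ 18Bd · (9Bd)^{log_B N} = 18Bd · N^{1 + log(9d)/log B}.

A call stores O(B) records of O(ds + log N) bits each, and a constant number of states, symbols and counters. Its loops have O(Bd) iterations in total. This gives (3). ∎

### 4.2. Recognition for a Fixed System

We can now prove our main result.

**Theorem 4.2.** *Let M be a fixed length-reducing CRS and let ε > 0. Given w of length n, one can decide whether |nf(w)| ≤ 1, and find nf(w) in that case, within each of the following bounds:*

1. *polynomial time and O(log^{2+ε} n) space on a deterministic Turing machine;*
2. *polynomial time and O(log^{1+ε} n) space on a deterministic auxiliary pushdown automaton;*
3. *time O(n^{1+ε}) and polylogarithmic space on a deterministic machine with random access to the input.*

*In particular, L(M_left) ∈ SC.*

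*Proof.* Lemma 3.1 gives a deleting machine with N = O(n), d = O(log n) and s = O(log log n). Apply Theorem 4.1 with B = Θ(log^α n), where α > 0 is a rational constant. Then log(9d)/log B ≤ 1/α + o(1). So there are at most n^{1 + 1/α + o(1)} calls, and each performs polylogarithmically many operations and accesses to the input. Each call stores O(log^{1+α} n · log log n) bits, and the depth is O(log n / log log n).

For (1), take α ≤ ε and keep the whole recursion stack on the work tape. For (2), take α < ε, keep the active call on the work tape, and keep the suspended calls on the pushdown. For (3), take α > 1/ε. ∎

**Corollary 4.1.** *The three bounds of Theorem 4.2 hold for the language of every λ-confluent length-reducing CRS and for every Church-Rosser language. None of these languages is NL-hard under logarithmic-space reductions unless NL ⊆ SC.*

*Proof.* Test whether nf(w) = λ, or whether nf(t₁wt₂) = Y, respectively. The last claim follows from the closure of SC under reductions. ∎

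Without λ-confluence the situation is different. Length-reducing systems with auxiliary symbols then accept all context-free languages, up to the empty word [7, 17], and so they accept LOGCFL-complete languages.

Corollary 4.1 also covers the word problem of every hyperbolic group. Such a group has a Dehn algorithm [3, Chapter III.Γ.2]: a finite length-reducing system of rules valid in the group, under which every nonempty word representing the identity is reducible. Such a system is λ-confluent and accepts the word problem.

When the number of visits is constant, the ε disappears. A *deterministic k-limited automaton* [12] is a deterministic one-tape Turing machine that works on its input between two fixed endmarkers and never changes a cell after the k-th visit to it. This includes the usual convention, under which a turn counts as two visits. Under that convention the case k = 2 gives the deterministic context-free languages [18], and larger k give an infinite hierarchy [12].

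**Corollary 4.2.** *For every fixed k, the language of every deterministic k-limited automaton belongs to LOGDCFL. It is decidable in polynomial time and O(log² n) space.*

*Proof.* We replace unchangeable parts of the tape by transition tables, as in [20, 18, 19]. Call a cell *frozen* if it is an endmarker or has been visited k times. The *table* of a possibly empty word of frozen cells says, for each side and state of entry, whether the automaton accepts inside, fails inside (by rejecting or looping), or leaves. In the last case it also gives the side and the state of exit. There are finitely many tables, and the table of a concatenation is determined by the tables of its factors.

The deleting machine has one cell for each input letter, and deletes the cell when it becomes frozen. A *gap* is the frozen word between two consecutive live cells, or before the first or after the last live cell. The state holds the state of the automaton, the direction of the last move, and the table of the gap just crossed. Each live cell holds its letter, its number of visits, and the table of the adjacent gap that faces away from the gap just crossed. Initially the state holds the table of the left endmarker, the last cell holds the table of the right endmarker, and the other cells hold the table of λ.

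At each visit the machine knows the tables of both adjacent gaps. In one step it determines what the automaton does until it leaves the region formed by the current cell and these two gaps. If the automaton accepts or fails within the region, the machine stores this verdict and runs off to the right. Otherwise it moves in the direction of exit. If the cell has become frozen, it is deleted, and the state takes the table of the whole region. If not, the state takes the table of the gap being crossed, and the cell stores the other table.

This machine is (k + 1)-bounded, and s = O(1). With B = 2, Theorem 4.1 gives polynomially many calls, O(log n) bits per call, and depth O(log n). Both claims follow, the first by Sudborough's theorem. ∎

### 4.3. Recognition and Learning for Variable Systems

A learner must test hypotheses that depend on its input. We therefore need a version of Theorem 4.2 in which the system is not fixed. We encode a system as the ordered list of its instructions, with the letters numbered in binary.

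**Theorem 4.3.** *Given a length-reducing CRS M of width at most l and a word w, with encodings of total length n, one can decide whether w ∈ L(M_left) in time polynomial in n and space O(l³ log⁴ n). The polynomial does not depend on l.*

*Proof.* We may assume that l = max(2, |M|), so l = O(n). Lemma 3.1 gives N = O(n), s = O(l log n), and a bound d = O(l log n), which we take to be at least 9. Apply Theorem 4.1 with B = d. There are at most 18d²N³ calls, and each takes polynomial time. The depth is O(log n), and each call stores O(d²s) = O(l³ log³ n) bits. ∎

Fix an alphabet Σ. Let Θ be a set of length-reducing instructions over Σ that is decidable in logarithmic space and contains (¢, w → λ, \$) for all w ∈ Σ⁺. Let 𝓜 be the class of all systems without auxiliary symbols whose instructions belong to Θ. Examples are the clearing and the subword-clearing restarting automata considered in [5].

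A *sample* for L is a pair S = (S⁺, S⁻) of finite sets with S⁺ ⊆ L and S⁻ ∩ L = ∅. A language is *consistent* with S if it contains S⁺ and is disjoint from S⁻. The learner below follows the filtering scheme of [5, Section 4]. The new point is its space bound.

**Theorem 4.4.** *There is an algorithm, running in polynomial time and polylogarithmic space, with the following properties for every language L accepted by a λ-confluent system in 𝓜.*

1. *On every sample S for L, it returns some M ∈ 𝓜 such that L(M_left) is consistent with S.*
2. *There is a sample S₀ for L such that, on all samples for L containing S₀, it returns one and the same λ-confluent system for L. This system has the least width among the λ-confluent systems for L in 𝓜.*

*Proof.* Let n be the length of the encoding of S. Let Θ_l(S) consist of the instructions in Θ of width at most l that never rewrite, in one step, a word of S to a word of S with the opposite label. For l = 0, 1, …, ⌊log n⌋, the algorithm tests whether Θ_l(S) is consistent with S under left-most rewriting. It returns the first system that passes. If none passes, it returns the instructions (¢, w → λ, \$) for w ∈ S⁺ ∖ {λ}. Since λ ∈ L, this proves (1).

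The list Θ_l(S) has polynomial length and is computable from S in logarithmic space. We recompute its bits on demand. Theorem 4.3 then gives the time and space bounds.

For (2), call an instruction *sound* if no application of it changes membership in L. Let Θ_l(L) be the set of sound instructions in Θ of width at most l. All instructions of a λ-confluent system for L in 𝓜 are sound, and such a system can reduce every nonempty word of L. Conversely, suppose that a system of sound instructions can reduce every nonempty word of L. Then it is λ-confluent and accepts L. So the least width l₀ in question is the least l for which Θ_l(L) can reduce every nonempty word of L.

Put the following words into S₀, with their correct labels:

- a pair witnessing unsoundness, for each unsound instruction in Θ of width at most l₀;
- for each l < l₀, a nonempty word of L that is irreducible under Θ_l(L);
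- any word of length at least 2^{l₀}.

For every sample S for L containing S₀, we have l₀ ≤ log n and Θ_l(S) = Θ_l(L) for all l ≤ l₀. The test fails for l < l₀ and succeeds for l = l₀. Hence the output is Θ_{l₀}(L). ∎

## 5. CLEARING RESTARTING AUTOMATA AND THE CLASS SC

Theorem 4.3 shows that small width implies small space. We now show that every polynomial-time computation in polylogarithmic space can be expressed with polylogarithmic width, using deletions only.

**Theorem 5.1.** *The following conditions on a language L are equivalent.*

1. *L ∈ SC.*
2. *There is a map v ↦ (M_v, w_v), computable in logarithmic space, such that M_v is a length-reducing CRS of width polylogarithmic in |v|, and v ∈ L if and only if M_v accepts w_v by left-most rewriting.*
3. *There is such a map for which every M_v is λ-confluent.*
4. *There is such a map for which every M_v is a confluent clearing restarting automaton over {0, 1}.*

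*Proof.* The implications (4) ⇒ (3) ⇒ (2) are immediate. The implication (2) ⇒ (1) follows from Theorem 4.3, by recomputing the bits of (M_v, w_v) on demand. We prove (1) ⇒ (4) in three steps.

*Step 1: a Turing machine with few visits.* Let L be decided in polynomial time p(n) and polylogarithmic space, where n = |v|. This computation can be simulated while reading (v#)^{p(n)} once from left to right. The simulator stores the work tapes, the state, the position of the input head in binary, and a counter for its own position in the current copy of v. It picks up the required input letter from each copy, and performs one simulated step at each #. It uses polylogarithmic space m and polylogarithmically many steps per letter.

Now keep this storage on a second track of the same tape, starting at the current letter, and shift it one cell to the right after each letter. A given cell is within reach of the storage during the processing of only O(m) letters. We thus obtain a fixed one-tape machine T and a word u, consisting of (v#)^{p(n)} and O(m) blanks, with the following properties:

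- u is computable from v in logarithmic space;
- T starts on the first cell of u and moves in every step;
- T visits each cell at most D times, for an explicit polylogarithmic bound D;
- if v ∈ L, then T leaves u to the right, and otherwise it halts inside u.

*Step 2: changing one cell at a time.* Give each cell a *value* (a, q, e, ρ, σ). Here a is its symbol, and q and e are the state and the direction in which T last left it. The bits ρ and σ are the parities of the numbers of departures from the cell to the right and to the left. We say that the cell *points* in direction e.

Let q₀ be the initial state of T. The cells of u start with the values (u_i, q₀, −1, 0, 0). On the left we add a cell with value (#, q₀, +1, 1, 0). On the right we add a cell with a special value E, which points left.

A pair of adjacent cells (f, g) is *active* if f points right and g points left. An active pair has at most one action:

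- If g has value E, then f is removed.
- Otherwise, if ρ(f) ≠ σ(g), then g is updated according to the step of T in state q(f) on symbol a(g).
- Otherwise, f is updated according to the step of T in state q(g) on symbol a(f).

There is no action if the step of T is undefined.

During the run of T, the cells to the left of the head point right, and those to its right point left. The cell under the head points to the side from which the head came. So exactly one pair is active, namely the pair at the boundary just crossed. Crossings of a boundary alternate in direction, beginning with a crossing to the right. Therefore ρ(f) ≠ σ(g) holds exactly when the head is on g, and the actions reproduce the run of T.

If T leaves u to the right, all cells except E point right, and they are removed one by one. If T halts inside u, the process stops with no cell removed.

*Step 3: updates as deletions.* Number the possible values 0, …, R − 1, where R is a constant, and put J = R(D + 2). A block 0^j with 1 ≤ j ≤ J represents a cell with value j mod R. The word w_v lists the blocks of the initial cells, with a letter 1 before, between and after them. The initial block lengths are chosen in [R(D + 1), R(D + 2)).

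An update clears r zeros from a block, where r ∈ {1, …, R} is the number that produces the new value. For every pair i, j ≤ J that represents an active pair with an action, M_v has one of the following instructions:

- (1, 0^r, 0^{i−r} 1 0^j 1), if the left cell is updated and r < i;
- (1 0^i 1, 0^r, 0^{j−r} 1), if the right cell is updated and r < j;
- (1, 0^i 1, 0^j 1), if the left cell is removed.

If the inequality on r fails, there is no instruction for this pair. In addition, M_v has the *final* instructions (¢, 1 0^j 1, \$) for all j ≤ J that represent E.

Each cell is updated at most D times, so the inequalities on r always hold in the reduction of w_v. Hence w_v ∈ L(M_v) if and only if v ∈ L. The width of M_v is at most 2J + 3, and (M_v, w_v) is computable in logarithmic space.

It remains to prove confluence on all words. A final instruction applies only to a word with exactly two letters 1, and then no other step is possible. For every other instruction, xzy has the form 1 0^i 1 0^j 1, and this word determines the instruction.

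Two distinct occurrences of such words cannot share a block, because that block would have to point both left and right. So they overlap in at most one outer letter 1, which neither instruction clears. The two steps therefore commute. Thus any two distinct steps from a word can be joined by one further step each, and M_v is confluent. ∎

## 6. CONCLUSIONS

We have shown that left-most length-reducing rewriting can be simulated in polynomial time, with space polynomial in the width of the system and in the logarithm of the input length. This places the Church-Rosser languages and the languages of λ-confluent length-reducing systems in SC. Systems of polylogarithmic width characterize that class. For comparison, the uniform word problem for confluent length-reducing systems of unrestricted width is P-complete [14].

We have not removed the ε from Theorem 4.2. Removing it from part (1) would match Cook's bound exactly, and removing it from part (2) would place all Church-Rosser languages in LOGDCFL. In our algorithm, each level of the recursion costs an extra factor of order d = O(log n) in time, and we pay for it by letting B grow as a power of log n. Corollary 4.2 shows that no such loss occurs when d is constant. Whether it can be avoided for all length-reducing systems remains open.
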